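# ON THE NUMBER OF VARIABLES NEEDED FOR UNIQUENESS OF SPARSE LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many variables a cone constrained program must have if every sparse Lagrange multiplier is to be unique, whatever the objective function. For semi-infinite programs with active constraints indexed by a $d$-dimensional cube, and multipliers with at most $k$ atoms, we show that the least possible number is $(2+o(1))kd$ when $k\to\infty$ and $\log k=o(d)$. For fixed $k$ it is at least $(2k-\alpha(k))d-O(\log d)$, where $\alpha(k)$ counts the ones in the binary expansion of $k$. Lower bounds of this strength were known when $d$ is a power of two. We remove that restriction by proving a Borsuk–Ulam theorem for products of spheres which has no parity hypothesis. For semidefinite programs with a constraint matrix of corank $n$, and multipliers of fixed rank $k$, this theorem gives the lower bound $2kn-O(\log n)$. It also solves Borsuk's problem on $k$-regular maps of $\mathbb R^d$ asymptotically when $k\to\infty$ and $\log k=o(d)$.

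**Key words.** Lagrange multipliers, semi-infinite programming, semidefinite programming, Borsuk–Ulam theorem, $k$-regular maps, Lubin–Tate cohomology

**AMS subject classifications.** 90C34, 90C22, 55M20, 55N22

## 1. Introduction.

Our starting point is the program

$$\min_{x\in\mathbb R^m} f(x)\quad\text{subject to}\quad g(x)\in K, \tag{1.1}$$

in which $K$ is a closed convex cone in a Banach space and $f$ and $g$ are continuously differentiable. Fix a feasible point $x_0$. Put $\mathcal A=[Dg(x_0)]^*$ and $C=\{\lambda\in K^-:\langle\lambda,g(x_0)\rangle=0\}$, where $K^-$ is the polar cone. The Lagrange multipliers at $x_0$ are the solutions of

$$\nabla f(x_0)+\mathcal A\lambda=0,\qquad \lambda\in C. \tag{1.2}$$

Shapiro [21] found conditions for a given solution of (1.2) to be the only one, and worked them out for semidefinite and semi-infinite programming. These conditions involve the multiplier, and hence the objective. Uniqueness for all objectives amounts to injectivity of $\mathcal A$ on $C-C$. In nonlinear programming this is the linear independence constraint qualification [23], and it cannot hold when infinitely many inequalities are active.

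One may still hope that Shapiro's conditions hold at all *sparse* multipliers. Let $C_k$ be the set of sums of at most $k$ elements lying on extreme rays of $C$. In the two examples these are matrices of rank at most $k$ and measures with at most $k$ atoms. We call the constraints *$k$-unique* at $x_0$ if, for every objective, a multiplier belonging to $C_k$ is the only multiplier. Equivalently,

$$\lambda\in C_k,\quad\lambda'\in C,\quad\mathcal A\lambda=\mathcal A\lambda'\quad\Longrightarrow\quad\lambda=\lambda'. \tag{1.3}$$

The question of this paper is how large $m$ must be for (1.3) to be possible.

Let $m(k,d)$ be the least such $m$ for semi-infinite programs with active index set $[0,1]^d$. Chebyshev systems give $m(k,1)=2k+1$, but they have no counterpart for $d\ge2$ [18]. The problem is then tied to Borsuk's problem [5] on *$\ell$-regular* maps, the continuous maps $\mathbb R^d\to\mathbb R^m$ which send any $\ell$ distinct points to linearly independent vectors. Write $\alpha(\ell)$ for the number of ones in the binary expansion of $\ell$. When $d$ is a power of two, Chisholm [8] proved that such a map requires $m\ge(\ell-\alpha(\ell))d+\alpha(\ell)$. This implies $m(k,d)>(2k-\alpha(k))d$ for these $d$. Chisholm's bound was stated for all $d$ in [4], but the proof relied on an erroneous result; see [6, Remark 1.5] and [3], where weaker bounds are established. Rounding $d$ down to a power of two can lose a factor of almost two.

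We prove that for all $k,d\ge2$, with $M_k$ depending only on $k$,

$$m(k,d)\ge(2k-\alpha(k))d-M_k\log d. \tag{1.4}$$

We also prove a version of (1.4) which is uniform in $k$. A short construction shows that it is asymptotically sharp:

$$m(k,d)=(2+o(1))\,kd\qquad\text{as }k\to\infty\text{ and }(\log k)/d\to0. \tag{1.5}$$

Section 3 contains these results, their semidefinite analog, and the consequences for Borsuk's problem. Our lower bounds give nothing new for fixed $d$ and $k\to\infty$.

Powers of two enter the classical arguments because a certain characteristic number has to be odd. We replace oddness by the statement that this number is divisible only by a small power of two. For immersions of real projective spaces, Astey [2] and Davis [10] exploited such information through complex cobordism, and their work is the model for ours. They deal with two spheres, where the numbers are binomial coefficients. We need arbitrarily many spheres, and we control the numbers without computing them (Propositions 2.1 and 2.2).

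The rest of this section collects the topological facts that will be used. For commutative algebra we refer to [19]. Let $\Gamma=(\mathbb Z/2)^h$. Every representation of $\Gamma$ is a sum of characters $\theta:\Gamma\to\{\pm1\}$, and the characters form a vector space over $\mathbb F_2$, written multiplicatively. We write $\theta\subset U$ if $\theta$ occurs in $U$, and $\mathbb S(U)$ for the unit sphere of $U$. A list of $h$ nonzero representations is called *independent* if every choice of one character from each of them is a basis of the character group.

Let $\mathcal O$ be the ring of Witt vectors of $\overline{\mathbb F}_2$. It is a complete discrete valuation ring with maximal ideal $(2)$. We use the following three results.

(a) There is a multiplicative, 2-periodic, complex oriented cohomology theory $E$, the Lubin–Tate theory of height $h$, with $E^0=\mathcal O[[u_1,\dots,u_{h-1}]]$ and $E^1=0$. Denote its formal group law by $\oplus$. Then $X\oplus X$ is a unit multiple of a monic polynomial $p(X)$ of degree $2^h$ (see [20]).

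(b) Put $R=E^0(B\Gamma)$. Each complex representation $U$ has an Euler class $e(U)\in R$, multiplicative in direct sums. The classes $z_\theta=e(\theta\otimes\mathbb C)$ satisfy $z_{\theta\theta'}=z_\theta\oplus z_{\theta'}$. If $Z_1,\dots,Z_h$ are the classes of a basis of characters, then $R=E^0[Z_1,\dots,Z_h]/(p(Z_1),\dots,p(Z_h))$. Moreover $E^1(B\Gamma)=0$ [13, section 5].

(c) Let $\mathfrak a\subset R$ be the ideal generated by the coefficients of $p(X)-\prod_\theta(X-z_\theta)$. Then $A=R/\mathfrak a$ is a complete regular local ring of dimension $h$, with residue field $\overline{\mathbb F}_2$ and maximal ideal $(Z_1,\dots,Z_h)$ [11, Proposition 4.3].

Put $\Delta=\prod_{\theta\ne1}z_\theta$. Comparing the coefficients of $X$ in (a) and (c), we get

$$2=\text{unit}\cdot\Delta\quad\text{in }A. \tag{1.6}$$

We also have $\Delta\mathfrak a=0$ in $R$. Indeed, the polynomial defining $\mathfrak a$ has degree less than $2^h$ and vanishes at all the $z_\theta$. Its coefficients are therefore annihilated by their Vandermonde determinant. This determinant is a unit times a power of $\Delta$, because $z_\theta-z_{\theta'}$ is a unit times $z_{\theta\theta'}$. Finally $R$ is reduced, since it is free over $E^0$ and $p$ is separable (the derivative of $X\oplus X$ is twice a unit).

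The following is a version for the ring $A$ of the ideal-valued index of [12].

PROPOSITION 1.1. *Let $U_1,\dots,U_h$ be independent complex representations of $\Gamma$, and put $e_i=e(U_i)$. Then $e_1,\dots,e_h$ is a system of parameters of $A$. If there is a continuous equivariant map without zeros from $\mathcal M=\prod_i\mathbb S(U_i)$ to a complex representation $W$, then*

$$\Delta^he(W)\in(e_1,\dots,e_h)A.$$

*Proof.* A prime ideal of $A$ containing all the $e_i$ contains the classes of a basis of characters, and so is maximal. This proves the first assertion. In particular the $e_i$ form a regular sequence in $A$. For $s>0$ the Koszul homology $H_s(e_1,\dots,e_h;R)$ is thus a quotient of $H_s(e_1,\dots,e_h;\mathfrak a)$, and is annihilated by $\Delta$.

Consider the stable cofiber sequences $\Sigma^{-1}S^{U_i}\to\mathbb S(U_i)_+\to S^0$, where $S^U$ is the one-point compactification of $U$. Their smash product is an equivariant filtration of $\mathcal M_+$ with quotients $\bigvee_{|I|=s}\Sigma^{-s}S^{\oplus_{i\in I}U_i}$, $0\le s\le h$. Apply Borel cohomology $E^*_\Gamma$. We obtain a spectral sequence of $R$-modules converging to $E_\Gamma^*(\mathcal M)$. By the Thom isomorphism its first page is the Koszul complex of $e_1,\dots,e_h$ over $R$.

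The kernel of the edge map $R/(e_1,\dots,e_h)\to E^0_\Gamma(\mathcal M)$ therefore has a filtration of length at most $h$ whose quotients are subquotients of the higher Koszul homology modules. Hence $\Delta^h$ annihilates this kernel. An equivariant map to $W$ without zeros makes $e(W)$ vanish in $E^0_\Gamma(\mathcal M)$, and the result follows. ∎

## 2. Basic results.

Let $r\ge1$ and let $\chi,\psi_1,\dots,\psi_r$ be a basis of characters of $\Gamma_0=(\mathbb Z/2)^{r+1}$. Real representations $U_0,\dots,U_r$ of $\Gamma_0$ will be called *admissible* if they are independent and

$$\psi_i\subset U_i,\qquad\chi\psi_i\subset U_0,\qquad i=1,\dots,r. \tag{2.1}$$

We fix admissible representations throughout this section and put

$$D_i=\dim U_i,\qquad D=D_0+\dots+D_r,\qquad\nu=2^{r+1}-1.$$

Let $S=\mathcal O[\xi_0,\dots,\xi_r]$. To the character $\psi=\chi^{b_0}\psi_1^{b_1}\cdots\psi_r^{b_r}$, $b_i\in\{0,1\}$, we attach the linear form $\ell_\psi=b_0\xi_0-b_1\xi_1-\dots-b_r\xi_r$. Let $F_i=\prod_{\psi\subset U_i}\ell_\psi$, with multiplicities. By (2.1),

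$$\xi_i\ \text{ divides }F_i,\qquad\xi_0-\xi_i\ \text{ divides }F_0,\qquad i=1,\dots,r. \tag{2.2}$$

By independence, the reductions of the $F_i$ modulo 2 have no common zero except the origin. Hence $2,F_0,\dots,F_r$ is a regular sequence in $S$, and so is any sequence of positive powers of these elements.

PROPOSITION 2.1. *Let $e,L,P$ be positive integers with $L<(e-r)D$. If $\xi_0^L\in(2^P,F_0^e,\dots,F_r^e)S$, then $2^P\le L^r$.*

*Proof.* Note that $e>r$. We work over $\bar S=S/2^PS$. In this ring the $F_i$ are not zero divisors, and the Koszul complex of $F_0^s,\dots,F_r^s$ is exact in positive degrees for every $s\ge1$.

We use exactness in the following form. Let $1\le n\le r$, and let $\rho=(\rho_I)$ be an alternating family indexed by the $n$-tuples from $\{0,\dots,r\}$. Suppose that the $\rho_I$ are homogeneous of a common degree and that $\rho_I$ is divisible by $F_I^s$, where $F_I=\prod_{i\in I}F_i$. Put $(\partial\rho)_{I'}=\sum_i\rho_{iI'}$. If $\partial\rho=0$, then $\rho=\partial\rho'$ for a family $\rho'$ of the same kind indexed by $(n+1)$-tuples.

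Consider differential forms in $\mathrm d\xi_1,\dots,\mathrm d\xi_r$ with coefficients in $\bar S$, treating $\xi_0$ as a constant. We construct alternating families $\rho^n$ of $n$-forms, indexed by $(n+1)$-tuples, for $n=0,\dots,r$. The coefficients of $\rho^n_I$ will be homogeneous of degree $L-n$ and divisible by $F_I^{e-n}$, and

$$\partial\rho^0=\xi_0^L,\qquad\partial\rho^n=\mathrm d\rho^{n-1},\quad n=1,\dots,r. \tag{2.3}$$

The hypothesis provides $\rho^0$. Given $\rho^{n-1}$, the coefficients of $\mathrm d\rho_I^{n-1}$ are divisible by $F_I^{e-n}$, and $\partial\,\mathrm d\rho^{n-1}=\mathrm d\,\partial\rho^{n-1}=0$. Exactness, applied to each coefficient, gives $\rho^n$. The coefficient of $\rho^r_{0\dots r}$ has degree $L-r$ and is divisible by a homogeneous polynomial of degree $(e-r)D>L$. Therefore $\rho^r=0$.

We now integrate over the faces

$$Q_n=\{\xi:\ \xi_0=1,\ \ 0\le\xi_i\le1\text{ for }1\le i\le n,\ \ \xi_i=0\text{ for }i>n\}$$

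of the cube $Q_r$. Let $\Lambda=\operatorname{lcm}(1,\dots,L)$. The integral over an $n$-dimensional face of a monomial $n$-form with coefficient of degree $L-n$ lies in $\Lambda^{-n}\mathbb Z$. Thus $\Lambda^r\int$ is well defined on our forms, takes values in $\mathcal O/2^P\mathcal O$, and obeys Stokes' formula. Put

$$c_n=\Lambda^r\int_{Q_n}\rho^n_{0\dots n}.$$

By (2.2), $\rho^0_i$ vanishes at the point $Q_0$ for $i\ge1$. Hence $c_0=\Lambda^r$. For $n\ge1$ take $I=(0,\dots,n-1)$ and integrate the identity $\mathrm d\rho_I^{n-1}=\sum_{i\ge n}\rho^n_{iI}$ over $Q_n$. The terms with $i>n$ are divisible by $\xi_i$, so the right side gives $\pm c_n$. By (2.2), the form $\rho_I^{n-1}$ vanishes on all facets $\xi_i=1$ of $Q_n$, and on the facets $\xi_i=0$ with $i<n$. The only remaining facet is $Q_{n-1}$, so the left side gives $\pm c_{n-1}$.

It follows that $\Lambda^r=\pm c_r=0$ modulo $2^P$. The largest power of two dividing $\Lambda$ is at most $L$, and the proof is complete. ∎

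Proposition 2.1 concerns a graded ring, whereas in $A$ the number 2 is itself a product of Euler classes. The next result passes from one situation to the other.

PROPOSITION 2.2. *Let $B$ be a commutative algebra over $\mathcal O[[\xi_0,\dots,\xi_r]]$ which is free of finite rank as a module, and let $J=(\xi_0,\dots,\xi_r)B$. Let $\gamma\in J^\nu$ and $\varepsilon_i\in F_i+J^{D_i+1}$. Let $d,l,t,P$ be positive integers with $2^P\ge(dD)^r$, and put $c=t+P+1$. Suppose that*

$$\gamma^{c-1}\notin2B+J^{\nu(c-1)+1}, \tag{2.4}$$

$$\xi_0^l\gamma^t\in(2-\gamma,\ \varepsilon_0^d,\dots,\varepsilon_r^d)B. \tag{2.5}$$

*Then $l\ge D(d-3\nu c)$.*

*Proof.* Suppose that $l<D(d-3\nu c)$. Put $N=\nu(c-1)$, $L=l+N$, and $e=d-2N$. Then $L<D(e-3\nu)\le D(e-r)$.

By (2.5) we can write

$$\xi_0^l\gamma^t=(2-\gamma)b+\sum_ib_i\varepsilon_i^d. \tag{2.6}$$

We may assume that $b\in J^{l+\nu t}$ and $b_i\in J^{l+\nu t-dD_i}$, where nonpositive powers of $J$ mean $B$. Indeed, the associated graded ring $\operatorname{gr}_JB$ is a free $S$-module. Hence the initial forms $2,F_0^d,\dots,F_r^d$ of the generators are a regular sequence in it. If the right side of (2.6) has terms of order less than $l+\nu t$, those of least order give a relation among these initial forms. This relation is a combination of Koszul relations. Subtracting the corresponding Koszul relations among the generators raises the least order, and we repeat this finitely many times.

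Multiply (2.6) by $\sigma=\sum_{s=0}^P2^{P-s}\gamma^s$. We have $(2-\gamma)\sigma=2^{P+1}-\gamma^{P+1}$ and $\gamma^{P+1}b\in J^{L+1}$. The binomial formula gives $\varepsilon_i^d\in F_i^{d-\nu P}B+J^{dD_i+\nu P+1}$. Since $L=l+\nu t+\nu P$ and $\nu P\le N$, we obtain

$$\xi_0^l\,\gamma^t\sigma\in(2^{P+1},F_0^{d-N},\dots,F_r^{d-N})B+J^{L+1}. \tag{2.7}$$

Expand the elements of $B$ in a basis over $\mathcal O[[\xi]]$. We have $\gamma^t\sigma\equiv\gamma^{c-1}$ modulo 2, and $\gamma^{c-1}\in J^N$. By (2.4), some coordinate of $\gamma^t\sigma$ has a homogeneous part $\phi$ of degree $N$ which is nonzero modulo 2. The part of degree $L$ of this coordinate in (2.7) gives

$$\phi\in\xi_0^{-l}\,(2^{P+1},F_0^{d-N},\dots,F_r^{d-N})S.$$

Choose a monomial $\xi^\beta$ whose coefficient in $\phi$ is a unit. Apply the divided derivative $\frac1{\beta!}(\partial/\partial\xi)^\beta$, which preserves $S[1/\xi_0]$. It maps $\phi$ to that unit. By the Leibniz rule it lowers the exponents of $\xi_0$ and of the $F_i$ by at most $N$. Hence $\xi_0^L\in(2^{P+1},F_0^e,\dots,F_r^e)S$. Proposition 2.1 now gives $2^{P+1}\le L^r<(dD)^r$, a contradiction. ∎

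To obtain estimates that are uniform in the number of atoms we allow a second group $H=(\mathbb Z/2)^j$, $j\ge0$. It acts by translations on the space $\mathbb R^H$ of real functions on $H$. For $1\le s\le j$, let $V_s(H)\subset\mathbb R^H$ consist of the functions which depend only on the first $s$ coordinates and change sign when the $s$th coordinate is changed. If $\eta_1,\dots,\eta_j$ are the coordinate characters, then $V_s(H)$ is the sum of the characters $\eta_s\eta$ with $\eta\in\langle\eta_1,\dots,\eta_{s-1}\rangle$. The group $\Gamma=\Gamma_0\times H$ acts on

$$\mathcal M=\prod_{i=0}^r\mathbb S(U_i\otimes\mathbb R^H\otimes\mathbb R^d)\times\prod_{s=1}^j\mathbb S(V_s(H)\otimes\mathbb R^d).$$

For $j=0$ this is simply a product of $r+1$ spheres, of total dimension $Dd-r-1$.

THEOREM 2.3. *Let $U_0,\dots,U_r$ be admissible and let $\Gamma$ act on $\mathbb R^m$ through $\chi$. Let $W$ be a real representation of $\Gamma$ which does not contain the trivial character and contains no character more than $\omega$ times. If some continuous equivariant map $\mathcal M\to\mathbb R^m\oplus W$ has no zero, then*

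$$m\ge2^jD\,(d-7\nu c),\qquad\text{where}\quad c=\omega+j+r+2+\lceil r\log_2(dD)\rceil. \tag{2.8}$$

*Proof.* We may assume that $d>7\nu c$ and $m\ge1$. Put

$$h=r+1+j,\quad q=2^j,\quad d'=\lfloor d/2\rfloor,\quad n=\lceil m/(2q)\rceil,\quad t=\omega+h,\quad P=\lceil r\log_2(dD)\rceil.$$

Then $c=t+P+1\le d'$. In the ring $A$ of the group $\Gamma$ define

$$y_\psi=\prod_\eta z_{\psi\eta},\qquad v_s=e(V_s(H)\otimes\mathbb C),\qquad\bar\varepsilon_i=\prod_{\psi\subset U_i}y_\psi.$$

Here $\psi$ is a character of $\Gamma_0$ and $\eta$ runs over the characters of $H$. Write $y_0=y_\chi$ and $y_i=y_{\psi_i}$ for $i=1,\dots,r$. Note that $\Delta=v_1\cdots v_j\prod_{\psi\ne1}y_\psi$.

Restrict the given map by replacing $\mathbb R^d$ with a subspace $\mathbb C^{d'}$ in the first $r+1$ spheres, and with a subspace $\mathbb C^c$ in the others. Embed its target in $\mathbb C^{qn}\oplus(W\otimes\mathbb C)$. The $h$ representations which define the spheres are independent, and $e(W\otimes\mathbb C)$ divides $\Delta^\omega$. Proposition 1.1 therefore gives

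$$\Delta^tz_\chi^{qn}\in\mathcal I:=(\bar\varepsilon_0^{\,d'},\dots,\bar\varepsilon_r^{\,d'},v_1^c,\dots,v_j^c)A. \tag{2.9}$$

We first rewrite (2.9) in terms of $y_0,\dots,y_r$. Following Lubin [17], consider the series

$$N_s(X)=\prod_{\eta\in\langle\eta_1,\dots,\eta_s\rangle}(X\oplus z_\eta),\qquad0\le s\le j.$$

The series $N_s(X\oplus X')-N_s(X)-N_s(X')$ vanishes when $X$ or $X'$ equals one of these $z_\eta$. They are distinct elements of the domain $A$, and $X\oplus z_\eta$ is a unit times $X-z_\eta$. Consequently

$$N_s(X\oplus X')\equiv N_s(X)+N_s(X')\pmod{N_s(X)N_s(X')}. \tag{2.10}$$

We have $y_\psi=N_j(z_\psi)$, and $2\in y_0A$ by (1.6). So (2.10) implies

$$y_\psi\equiv\ell_\psi(y_0,\dots,y_r)\pmod{(y_0,\dots,y_r)^2}. \tag{2.11}$$

Next put $\zeta_s=N_s(z_\chi)$, so that $\zeta_0=z_\chi$ and $\zeta_j=y_0$. Since $v_s=N_{s-1}(z_{\eta_s})$, (2.10) gives

$$\zeta_s=\zeta_{s-1}\,N_{s-1}(z_\chi\oplus z_{\eta_s})\in\zeta_{s-1}(\zeta_{s-1}+v_sA).$$

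Hence $\zeta_s^{b+c}\in(\zeta_{s-1}^{2b+c},v_s^c)$ for every integer $b\ge0$. Iterating, we find $y_0^{n+c}\in(z_\chi^{qn},v_1^c,\dots,v_j^c)$. Together with (2.9) this shows that

$$\Delta^ty_0^{n+c}\in\mathcal I. \tag{2.12}$$

We now construct the algebra required in Proposition 2.2. By (c), $A$ is a quotient of a power series ring $\tilde A$ in $h$ variables over $\mathcal O$. Lift $y_i$ to $\xi_i\in\tilde A$ and $v_s$ to $\tilde v_s\in\tilde A$. By (2.11), each $y_\psi$ has a lift $\tilde y_\psi\in\ell_\psi(\xi)+(\xi_0,\dots,\xi_r)^2$. Let $\tilde u$ lift the unit in (1.6), and put

$$\gamma=\tilde u\,\tilde v_1\cdots\tilde v_j\prod_{\psi\ne1}\tilde y_\psi,\qquad\varepsilon_i=\prod_{\psi\subset U_i}\tilde y_\psi.$$

Then $\gamma\in(\xi_0,\dots,\xi_r)^\nu$, and $2-\gamma$ maps to zero in $A$. Since $\nu\ge3$, the ring $\tilde A/(2-\gamma)$ is regular of dimension $h$. It is therefore equal to $A$.

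By Proposition 1.1, the elements $v_1,\dots,v_j,y_0,\dots,y_r$ are a system of parameters of $A$. Hence $2,\tilde v_1,\dots,\tilde v_j,\xi_0,\dots,\xi_r$ are a system of parameters, and so a regular sequence, in $\tilde A$. The complete local ring

$$B=\tilde A/(\tilde v_1^c,\dots,\tilde v_j^c)$$

is thus Cohen–Macaulay with parameters $2,\xi_0,\dots,\xi_r$. It follows that $B$ is finite and free over $\mathcal O[[\xi_0,\dots,\xi_r]]$.

We have $\operatorname{gr}_J(B/2B)=B_0[\xi]$ with $B_0=B/(2B+J)$. The class of $\gamma^{c-1}$ in degree $\nu(c-1)$ of this ring is

$$(\tilde u\,\tilde v_1\cdots\tilde v_j)^{c-1}\prod_{\psi\ne1}\ell_\psi^{\,c-1}.$$

The first factor is nonzero in $B_0$, because $\tilde v_1,\dots,\tilde v_j$ is a regular sequence modulo $(2,\xi_0,\dots,\xi_r)$. The second is a nonzero polynomial over $\mathbb F_2$. This proves (2.4). Condition (2.5), with $l=n+c$ and with $d'$ in place of $d$, is (2.12).

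Proposition 2.2 yields $n+c\ge D(d'-3\nu c)$. Since $D\ge2$ and $\nu\ge3$, we conclude that

$$m>2q(n-1)\ge qD(d-1-6\nu c)-2q(c+1)\ge qD(d-7\nu c).\qquad∎$$

The feature of (2.8) which leads to (1.5) is that $H$ contributes its order $2^j$ to the leading factor, but only its rank $j$ to $c$.

## 3. Examples and applications.

We apply Theorem 2.3 to the two classes of problems studied in [21], beginning with semidefinite programming. Let the constraint be $G(x)\succeq0$ and let $n$ be the corank of $G(x_0)$. Up to sign, $C$ is then identified with the cone of positive semidefinite matrices in the space $\mathcal S_n$ of symmetric $n\times n$ matrices [21, (3.4)]. The operator $\mathcal A$ becomes a linear map $\mathcal S_n\to\mathbb R^m$, and every such map arises in this way.

THEOREM 3.1. *For every $k\ge1$ there is a constant $M_k$ such that the following holds for all $n\ge2$. If $m<2kn-M_k\log n$, then every linear map $\mathcal A:\mathcal S_n\to\mathbb R^m$ takes the same value at two different positive semidefinite matrices of rank $k$. In particular, the constraints are not $k$-unique.*

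*Proof.* Take $r=k$, $j=0$, $d=n$, $U_i=\psi_i$ for $i\ge1$, and $U_0=\bigoplus_{i=1}^k\chi\psi_i$. These representations are admissible and $D=2k$. A point of $\mathcal M$ consists of unit vectors $u_1,\dots,u_k\in\mathbb R^n$ and a unit vector $(v_1,\dots,v_k)\in(\mathbb R^n)^k$. Put

$$\Theta^\pm=\sum_{i=1}^k(u_i\pm v_i)(u_i\pm v_i)^T,\qquad\text{so that}\qquad\Theta^+-\Theta^-=2\sum_{i=1}^k(u_iv_i^T+v_iu_i^T).$$

The vector $\mathcal A(\Theta^+-\Theta^-)$ transforms by $\chi$. The scalar products $u_i\cdot u_s$ with $i<s$, and $u_i\cdot v_s$ with arbitrary $i,s$, transform by the nontrivial characters $\psi_i\psi_s$ and $\chi\psi_i\psi_s$. They define an equivariant map to a representation $W$ with $\omega\le k+1$.

For a suitable $M_k$, Theorem 2.3 gives a point at which all these quantities vanish. There the vectors $u_i\pm v_i$ are linearly independent for either choice of sign, so both matrices have rank $k$. Moreover $(\Theta^+-\Theta^-)u_i=2v_i$, which is nonzero for some $i$. ∎

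For $k=1$ this follows from Davis's theorem [10]; cf. [24]. The coefficient $2k$ is exact for every $k$. Indeed, the differences of two positive semidefinite matrices of rank at most $k$ form a semialgebraic cone of dimension at most $2kn$. The kernel of almost every linear map $\mathcal S_n\to\mathbb R^{2kn}$ meets this cone only at zero.

The full property (1.3) can be achieved with $m\le(2k+1)n$, by the real form of a construction in [7, 16]. Let the components of $\mathcal A\Theta$ be the diagonal entries of $\Theta$ and the sums $\sum_{i<s,\ i+s=b}i^e\Theta_{is}$, for $3\le b\le2n-1$ and $0\le e<k$. Suppose that $\mathcal A\Theta=0$ and $\Theta\ne0$. The first nonzero antidiagonal of $\Theta$ then has at least $k+1$ nonzero entries above the diagonal. The row and column indices of $k+1$ of them give a principal submatrix $\begin{pmatrix}0&Z\\Z^T&*\end{pmatrix}$, with $Z$ triangular and nonsingular of order $k+1$. Thus $\Theta$ has at least $k+1$ eigenvalues of each sign, and (1.3) follows.

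We turn to semi-infinite programming. Let the constraints be $\varphi(x,t)\le0$, where $t$ ranges over a compact metric space and $\varphi$ and $\nabla_x\varphi$ are continuous. Let $T$ be the set of indices active at $x_0$, and put $a(t)=\nabla_x\varphi(x_0,t)$. Then $C$ is the cone of finite nonnegative measures on $T$, and $\mathcal A\mu=\int_Ta\,d\mu$. If the constraints are $k$-unique, then in particular

$$\sum_{t\in X}a(t)\ne\sum_{t\in X'}a(t)\quad\text{for any two different $k$-element sets }X,X'\subset T. \tag{3.1}$$

Our main result needs only this weaker property.

THEOREM 3.2. *Let $k,d\ge2$, let $T$ contain a homeomorphic copy of $[0,1]^d$, and let $a:T\to\mathbb R^m$ be a continuous map satisfying* (3.1).

(i) *With a constant $M_k$ depending only on $k$,*

$$m\ge(2k-\alpha(k))\,d-M_k\log d.$$

(ii) *For every $\varepsilon\in(0,1)$ there is a constant $M_\varepsilon$, depending only on $\varepsilon$, such that if $k\ge M_\varepsilon$, then*

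$$m\ge(2-\varepsilon)\,k\,\bigl(d-M_\varepsilon\log(kd)\bigr).$$

*Proof.* The cube contains a copy of $\mathbb R^d$, so we may regard $a$ as defined on $\mathbb R^d$. Property (3.1) passes to smaller values of $k$, since common points can be added to both sets. We first treat the case $k=2^jk_1$ with $k_1\ge2$.

Write $k_1=\sum_\beta2^{j_\beta}$ in binary form. Let $H_\beta=(\mathbb Z/2)^{j_\beta}$, and let $\Omega$ be the disjoint union of the $H_\beta$. Put $\Gamma_0=\mathbb Z/2\times\prod_\beta H_\beta$ and $r=\sum_\beta j_\beta\ge1$. Let $\chi$ be the nontrivial character of the first factor, and let $\psi_1,\dots,\psi_r$ be the coordinate characters of the other factors. For $U_1,\dots,U_r$ we take the corresponding spaces $V_s(H_\beta)$. We put $U_0=\chi\otimes\mathbb R^\Omega$, where each $H_\beta$ acts on its own part of $\Omega$ by translation.

Any choice of one character from each $U_i$ is triangular with respect to $\psi_1,\dots,\psi_r,\chi$, and $\mathbb R^\Omega$ contains every $\psi_i$. So these representations are admissible, and

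$$D=k_1+\sum_\beta(2^{j_\beta}-1)=2k_1-\alpha(k_1).$$

Let $H=(\mathbb Z/2)^j$. A point of $\mathcal M$ is a collection of functions

$$u_s:H\to\mathbb R^d,\qquad u_{\beta,s}:H\times H_\beta\to\mathbb R^d,\qquad v:H\times\Omega\to\mathbb R^d,$$

each of mean square norm one, where $u_s$ and $u_{\beta,s}$ have the symmetries prescribed by $V_s$. We attach to it a nested configuration of the kind used in [14, 3]. Fix distinct vectors $b_\beta\in\mathbb R^d$ and a small $\tau>0$. For $y\in H$ and $z\in H_\beta\subset\Omega$ put

$$o(y,z)=\sum_{s=1}^j3^{-s}u_s(y)+\tau b_\beta+\tau^2\sum_{s=1}^{j_\beta}3^{-s}u_{\beta,s}(y,z),\qquad t^\pm(y,z)=o(y,z)\pm\tau^3v(y,z).$$

Define

$$\Phi=\sum_{(y,z)\in H\times\Omega}\bigl[a(t^+(y,z))-a(t^-(y,z))\bigr].$$

Translations permute the terms of this sum, and replacing $v$ by $-v$ changes its sign. Thus $\Phi$ transforms by $\chi$.

Let $\Psi$ be the collection of the $j+r$ functions $|u_s|^2-1$ and $|u_{\beta,s}|^2-1$. Each is a function of mean zero on a set on which $\Gamma$ acts transitively. Hence $\Psi$ is an equivariant map to a representation $W$ which does not contain the trivial character, and we can take $\omega=j+r$.

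Suppose that $\Psi=0$, so that all values of $u_s$ and $u_{\beta,s}$ are unit vectors. If $y$ and $y'$ first differ in coordinate $s$, then

$$\Bigl|\sum_i3^{-i}\bigl(u_i(y)-u_i(y')\bigr)\Bigr|\ge2\cdot3^{-s}-2\sum_{i>s}3^{-i}\ge3^{-s}.$$

For fixed $y$, the same estimate applies within each $H_\beta$. So if $\tau$ is small enough, the $k$ points $o(y,z)$ are at mutual distances at least $3^{-r}\tau^2$, and this exceeds $2\tau^3\sqrt k\ge2\tau^3\max|v|$. The sets $\{t^+(y,z)\}$ and $\{t^-(y,z)\}$ then have $k$ elements each. They differ because $v\ne0$, and (3.1) gives $\Phi\ne0$.

Thus $(\Phi,\Psi)$ has no zero, and Theorem 2.3 yields

$$m\ge2^j\bigl(2k_1-\alpha(k_1)\bigr)\bigl(d-M'(k_1)(j+\log d)\bigr), \tag{3.2}$$

where $M'(k_1)$ depends only on $k_1$. The case $j=0$ is assertion (i).

For (ii), choose an integer $k_0\ge2$ such that $2k_1-\alpha(k_1)\ge(2-\varepsilon)(k_1+1)$ whenever $k_1\ge k_0$. Given $k\ge k_0$, choose $j\ge0$ so that $k_1=\lfloor k/2^j\rfloor$ lies in $[k_0,2k_0)$. Since $2^jk_1\le k$, inequality (3.2) applies. Its leading factor is at least $(2-\varepsilon)2^j(k_1+1)\ge(2-\varepsilon)k$. Moreover $j\le\log_2k$, and only finitely many constants $M'(k_1)$ occur. This proves (ii). ∎

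The nonuniqueness found here does not require a large active set. Suppose that $X$ and $X'$ violate (3.1). Consider the linear program with constraints $a(t)\cdot x\le\operatorname{dist}(t,X\cup X')$, $t\in T$, and objective $-\sum_{t\in X}a(t)\cdot x$. Then $x_0=0$ is optimal, at most $2k$ constraints are active, and the counting measures of $X$ and $X'$ are both multipliers.

It remains to check that the constant 2 in Theorem 3.2(ii) cannot be increased, even under the stronger assumption (1.3). We combine products of squares, as used by Kalai and Wigderson [15], with a dimension count of the type found in [1].

PROPOSITION 3.3. *For all $k,d\ge1$ we have $m(k,d)\le2k(d+1)+1$.*

*Proof.* Put $s_0=k(d+1)$. We claim that there are polynomials $p_i,w_i$, $i=0,\dots,d$, of degree at most $s_0$ and with $w_i>0$ on the cube, such that no nonzero signed measure $\sigma$ supported on at most $s_0+1$ points satisfies

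$$\int_{\{p_i=b\}}w_i\,d\sigma=0\qquad\text{for all }b\in\mathbb R,\ i=0,\dots,d. \tag{3.3}$$

Up to scaling, the signed measures with exactly $s\le s_0+1$ atoms depend on $s(d+1)-1$ parameters. Fix such a measure and, for each $i$, a partition of its atoms. Require that $p_i$ be constant on each class of the $i$th partition, and that $w_i\sigma$ have total mass zero on each such class. These are $s(d+1)$ independent linear conditions on the polynomials, because their values at $s$ points are arbitrary. There are finitely many choices of $s$ and of the partitions. Hence the bad tuples of polynomials lie in a semialgebraic set of positive codimension. A good tuple with all $w_i$ close to 1 proves the claim.

Let the components of $a$ be the functions $w_ip_i^e$, $0\le i\le d$, $0\le e<2k$, together with $\sum_iw_ip_i^{2k}$. Suppose that $\mu,\mu'\ge0$, that $\mathcal A\mu=\mathcal A\mu'$, and that $\mu$ is supported in $X=\{t_1,\dots,t_k\}$. The nonnegative function

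$$\sum_{i=0}^dw_i\prod_{s=1}^k\bigl(p_i-p_i(t_s)\bigr)^2$$

is a linear combination of the components of $a$, and it vanishes on $X$. So $\mu'$ is supported in its zero set $Z=\{t:p_i(t)\in p_i(X)\text{ for all }i\}$. For measures on $Z$, system (3.3) consists of at most $s_0$ equations. By the claim, $Z$ has at most $s_0$ points. Lagrange interpolation on the sets $p_i(X)$ shows that $\mu'-\mu$ satisfies (3.3). Hence $\mu'=\mu$. ∎

Theorem 3.2 and Proposition 3.3 prove (1.4) and (1.5). For fixed $k$ they leave a gap of about $\alpha(k)d$.

We now return to Borsuk's problem. Let $N(\ell,d)$ be the least $m$ for which an $\ell$-regular map $\mathbb R^d\to\mathbb R^m$ exists. It is known that $N(\ell,d)\le(\ell-1)(d+1)$ for $\ell\ge2$ [6, Theorem 1.2].

COROLLARY 3.4. *For every fixed $\ell\ge4$, as $d\to\infty$,*

$$N(\ell,d)\ge(\ell-\alpha(\ell))\,d-O(\log d).$$

*If in addition $\ell$ is a power of two, then $N(\ell,d)=(\ell-1)d+O(\log d)$. Furthermore, $N(\ell,d)=(1+o(1))\,\ell d$ as $\ell\to\infty$ and $(\log\ell)/d\to0$.*

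*Proof.* An $\ell$-regular map satisfies (3.1) with $k=\lfloor\ell/2\rfloor$, and $2k-\alpha(k)=\ell-\alpha(\ell)$. Apply Theorem 3.2 and the upper bound just quoted. ∎

Two other problems lead to (3.1). The first is that of mapping multisets of $k$ points of $\mathbb R^d$ injectively by sums of continuous functions. In [1], $2kd+1$ functions are shown to suffice, and this is compared with the lower bound $kd$. By Theorem 3.2 the upper bound is asymptotically exact in the range of (1.5).

The second is Perles's problem on embeddings of $d$-manifolds for which any $k$ points form the exact contact set of a supporting hyperplane. Such an embedding satisfies (3.1), since a second $k$-element set with the same barycenter would lie in the same hyperplane. Both bounds of Theorem 3.2 therefore apply. For fixed $k\ge2$ and all large $d$ they improve the lower bound $k(d+1)$ of [15]. They need no stability assumption of the kind made in [22].

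The last example shows why parity arguments do not give Theorem 2.3, and that its logarithmic term is necessary.

*Example* 3.1. Let $r=1$, $j=0$, $W=0$, $U_1=\psi_1$, and $U_0=\chi\psi_1$. The theorem then concerns continuous maps $\Phi:S^{d-1}\times S^{d-1}\to\mathbb R^m\setminus\{0\}$ which are odd in each variable, and it gives $m\ge2d-O(\log d)$. Take $d=2^s$ with $s\ge2$. Then $\xi_0^d\equiv(\xi_0-\xi_1)^d+\xi_1^d$ modulo 2. So the obstruction in cohomology modulo 2 vanishes already at $m=d$, about half of the true value.

On the other hand, every closed manifold of dimension $n>1$ immerses in $\mathbb R^{2n-\alpha(n)}$ [9]. Thus $\mathbb{RP}^{d-1}$ immerses in $\mathbb R^{2d-2-s}$. The sum of its tangent bundle and a trivial line bundle is the sum of $d$ copies of the tautological line bundle. This sum therefore embeds in a trivial bundle of rank $2d-1-s$. The embedding gives a map $\Phi(u,v)$ which is linear and injective in $v$ and satisfies $\Phi(-u,-v)=\Phi(u,v)$. Hence $m=2d-1-\log_2d$ is attained, and the error term in Theorem 2.3 cannot be replaced by $o(\log d)$.

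## REFERENCES

[1] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, *Neural injective functions for multisets, measures and graphs via a finite witness theorem*, in Advances in Neural Information Processing Systems 36, 2023; arXiv:2306.06529.

[2] L. Astey, *Geometric dimension of bundles over real projective spaces*, Quart. J. Math. Oxford Ser. (2), 31 (1980), pp. 139–155.

[3] P. V. M. Blagojević, F. R. Cohen, M. C. Crabb, W. Lück, and G. M. Ziegler, *Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art*, Lecture Notes in Math. 2282, Springer, Cham, 2021.

[4] P. V. M. Blagojević, W. Lück, and G. M. Ziegler, *On highly regular embeddings*, Trans. Amer. Math. Soc., 368 (2016), pp. 2891–2912.

[5] K. Borsuk, *On the k-independent subsets of the Euclidean space and of the Hilbert space*, Bull. Acad. Polon. Sci. Cl. III, 5 (1957), pp. 351–356.

[6] J. Buczyński, T. Januszkiewicz, J. Jelisiejew, and M. Michałek, *Constructions of k-regular maps using finite local schemes*, J. Eur. Math. Soc., 21 (2019), pp. 1775–1808; arXiv:1511.05707.

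[7] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, and B. Zeng, *Uniqueness of quantum states compatible with given measurement results*, Phys. Rev. A, 88 (2013), 012109.

[8] M. E. Chisholm, *k-regular mappings of $2^n$-dimensional Euclidean space*, Proc. Amer. Math. Soc., 74 (1979), pp. 187–190.

[9] R. L. Cohen, *The immersion conjecture for differentiable manifolds*, Ann. of Math., 122 (1985), pp. 237–328.

[10] D. M. Davis, *A strong nonimmersion theorem for real projective spaces*, Ann. of Math., 120 (1984), pp. 517–528.

[11] V. G. Drinfeld, *Elliptic modules*, Math. USSR-Sb., 23 (1974), pp. 561–592.

[12] E. Fadell and S. Husseini, *An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems*, Ergodic Theory Dynam. Systems, 8 (1988), pp. 73–85.

[13] M. J. Hopkins, N. J. Kuhn, and D. C. Ravenel, *Generalized group characters and complex oriented cohomology theories*, J. Amer. Math. Soc., 13 (2000), pp. 553–594.

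[14] N. H. V. Hung, *The mod 2 equivariant cohomology algebras of configuration spaces*, Pacific J. Math., 143 (1990), pp. 251–286.

[15] G. Kalai and A. Wigderson, *Neighborly embedded manifolds*, Discrete Comput. Geom., 40 (2008), pp. 319–324.

[16] M. Kech and M. M. Wolf, *Constrained quantum tomography of semi-algebraic sets with applications to low-rank matrix recovery*, Inf. Inference, 6 (2017), pp. 171–195.

[17] J. Lubin, *Finite subgroups and isogenies of one-parameter formal Lie groups*, Ann. of Math., 85 (1967), pp. 296–302.

[18] J. C. Mairhuber, *On Haar's theorem concerning Chebychev approximation problems having unique solutions*, Proc. Amer. Math. Soc., 7 (1956), pp. 609–615.

[19] H. Matsumura, *Commutative Ring Theory*, Cambridge University Press, Cambridge, 1986.

[20] C. Rezk, *Notes on the Hopkins–Miller theorem*, Contemp. Math., 220 (1998), pp. 313–366.

[21] A. Shapiro, *On uniqueness of Lagrange multipliers in optimization problems subject to cone constraints*, SIAM J. Optim., 7 (1997), pp. 508–518.

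[22] V. A. Vassiliev, *On r-neighbourly submanifolds in $\mathbb R^N$*, Topol. Methods Nonlinear Anal., 11 (1998), pp. 273–281.

[23] G. Wachsmuth, *On LICQ and the uniqueness of Lagrange multipliers*, Oper. Res. Lett., 41 (2013), pp. 78–80.

[24] Y. Wang and Z. Xu, *Generalized phase retrieval: Measurement number, matrix recovery and beyond*, Appl. Comput. Harmon. Anal., 47 (2019), pp. 423–446.
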